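# A QP-free feasible secant method with nearly optimal order under MFCQ and quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a QP-free feasible algorithm for inequality constrained optimization that uses first derivatives only. Started at a strictly feasible point with a compact feasible level set, it produces strictly feasible iterates with decreasing objective values, and all accumulation points are Fritz John points. Suppose one accumulation point satisfies the Mangasarian–Fromovitz constraint qualification and quadratic growth, and the Hessians are Lipschitz near it. Then the whole sequence converges, and eventually each iteration evaluates the functions and their gradients at a single point. The Q-order is the root $\tau_p>1$ of $t^{p+1}=t^p+1$, where $p$ is the number of variables minus the rank of the active constraint gradients. We also prove that on this class no deterministic first-order method can guarantee an order above $\tau_{p-1}$ if $p\ge2$, or above $\tau_1$ if $p=1$.

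## 1. Introduction

The problem studied here is

$$\min f(x)\quad\text{s.t. } x\in D=\{x\in\mathbb R^n\mid G(x)\le0\},\tag{NLP}$$

with continuously differentiable $f$ and $G=(g_1,\dots,g_m)^T$. We write $g_0=f$, $E=\{x\mid G(x)<0\}$ and $L(x,\lambda)=f(x)+\lambda^TG(x)$.

A point $x\in D$ is a *Fritz John point* if some convex combination of $\nabla f(x)$ and the active constraint gradients is zero. It is a *KKT point* if, for some $\lambda$,

$$\nabla_xL(x,\lambda)=0,\qquad\lambda\ge0,\qquad\lambda_ig_i(x)=0\quad(i=1,\dots,m).\tag{1}$$

The Mangasarian–Fromovitz constraint qualification (MFCQ) asks for a vector $a$ with $\nabla g_i(x)^Ta<0$ for all active $i$. Under MFCQ the two notions coincide.

We begin with earlier work. Panier, Tits and Herskovits [17] obtained feasible descent directions from linear systems instead of quadratic programs. Qi and Qi [20] derived such systems from the Fischer–Burmeister function. Zhang, Li and Zhao [26] smoothed that function and stated two convergence theorems.

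Their Theorem 4.5 says that every limit point is a KKT point, with no constraint qualification. No method can have this property in general: $\min\{x\mid-x^3\le0\}$ has strictly feasible points and compact feasible level sets, but no KKT point. Our global result is therefore stated for Fritz John points.

Their Theorem 5.6 gives superlinear convergence with first derivatives. It assumes linear independence, strict complementarity, second-order sufficiency and uniformly positive definite quasi-Newton matrices. It also assumes, rather than proves, a Dennis–Moré condition on these matrices. No order of convergence is obtained.

Strict complementarity was removed, under linear independence, in [8,25]; see [23] for a recent superlinearly convergent method of this family. Linear independence is dispensed with in [2,11,24], using second derivatives and iterates that need not be feasible.

The right measure for a first-order method is its order per *evaluation*, meaning one computation of $f$, $G$ and their gradients at one point. For an integer $p\ge0$, let $\tau_p>1$ be the root of

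$$t^p(t-1)=1.\tag{2}$$

These numbers decrease, with $\tau_0=2$, $\tau_1\approx1.618$, $\tau_2\approx1.466$ and $\tau_3\approx1.380$. The known orders are as follows.

- Explicit rates for classical quasi-Newton updates are of the type $(C/k)^{k/2}$ [21], which corresponds to order one.
- A finite-difference Newton matrix reused for $s$ steps gives order $(s+1)^{1/(n+s)}$ per evaluation [4], which is less than $\tau_n$.
- The sequential secant method for $n$ equations has R-order $\tau_n$ when its points are kept in general position [10,16,18].

Closest to the present paper, Polak and Mayne [19] grafted a secant scheme onto a feasible directions method, under the classical regularity conditions and with secant information in the full space.

Our target is to find how fast a first-order feasible method can converge. Let $x^*$ be a solution, and let

$$p=n-\operatorname{rank}\{\nabla g_i(x^*)\mid g_i(x^*)=0,\ i\ge1\}.\tag{3}$$

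We prove two results.

- If the Hessians are Lipschitz near an accumulation point $x^*$ satisfying MFCQ and quadratic growth, our method has **Q-order $\tau_p$**, eventually with one evaluation per iteration (Theorem 5.6). The order depends on $p$, not on $n$. The iterates are strictly feasible and decrease $f$. No condition is placed on any quasi-Newton matrix.
- For $p\ge1$, **no deterministic first-order method can guarantee an order above $\tau_{\max\{p-1,1\}}$**, even if it solves quadratic programs and uses infeasible points (Theorem 6.1).

To our knowledge both results are new. Lipschitz continuity of the Hessians is not listed in [26], but continuity alone allows no order above one (Remark 6.3).

Several tools are borrowed. The global phase is a barrier method [9]. Active constraints are identified as in [7], and reduced to independent equations in the spirit of [11,24]. The overdetermined system we solve resembles deflation [13]. Tangential differences and one-sided projected Hessians appear in [6,14], multisecant formulas in [22], cyclic probing in [18], and switching by a rate test in [19]. We also use the perceptron iteration [15].

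Section 2 states the algorithm, and Section 3 shows that it is well defined. Sections 4 and 5 treat global and superlinear convergence. Section 6 proves the limit on the order, and Section 7 concludes.

## 2. Algorithm

For $x\in D$ and $\delta\ge0$, define $\operatorname{Id}(x,\delta)=(A,B)$ as follows. Let $A=\{i\ge1\mid g_i(x)\ge-\delta\}$. Scan $A$ in increasing order, and put $i$ into $B$ if the distance from $\nabla g_i(x)$ to the span of the gradients already chosen exceeds $\delta$.

For a matrix $M$ of full column rank, write $M^+=(M^TM)^{-1}M^T$. Given $(A,B)$, set

$$A_0=A\cup\{0\},\qquad c=(g_i)_{i\in B},\qquad N(x)=(\nabla g_i(x))_{i\in B},\qquad P(x)=I-N(x)N(x)^+.$$

Products of empty matrices are zero. To *accept* a point means to make it $x^{k+1}$ and increase $k$ by one. The algorithm stops at any iterate where $\nabla f=0$; such an iterate satisfies (1) with $\lambda=0$.

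**Algorithm 2.1.**

**Step 0. Initialization.** Take $x^0\in E$ and $\mu\in(0,1)$. Set $k=0$.

**Step 1. Barrier step.** On $\Omega=\{x\in E\mid f(x)<f(x^k)\}$ define

$$\psi(x)=f(x)-\mu\ln\big(f(x^k)-f(x)\big)-\mu\sum_{i=1}^m\ln(-g_i(x)),$$

and put $\psi=+\infty$ elsewhere. Halve $t$, starting from $1$, until $x^k-t\nabla f(x^k)\in\Omega$. From this point apply steepest descent with Armijo backtracking to $\psi$, until a point $\bar x$ with $\|\nabla\psi(\bar x)\|\le\mu$ is found. Accept $\bar x$.

**Step 2. Start of a run.**

(a) Set $(A,B)=\operatorname{Id}(\bar x,\mu^{1/4})$, $p=n-|B|$ and $\tau=\tau_p$. Let $V=(v_1,\dots,v_p)$ be an orthonormal basis of $\ker N(\bar x)^T$. Extend $v_j$ periodically to all integers $j$, with $v_j=0$ if $p=0$. Define

$$\theta_j=\mu^{1/8}\quad(j\le0),\qquad\theta_{j+1}=\theta_j^{\tau}(1-\ln\theta_j)\quad(j\ge0).\tag{4}$$

(b) Set $w=0$. While some $i\in A$ has $\nabla g_i(\bar x)^Tw>-1$, replace $w$ by $w-\nabla g_i(\bar x)$. If this takes more than $1/\mu$ replacements, or ends with $\|w\|>\theta_0^{-1/2}$, go to Step 5.

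(c) Let $\delta_j=\theta_j$ if $p\ge1$, and $\delta_j=\theta_j^{3/2}\|w\|$ if $p=0$. Let $\zeta$ be the least of $\|\nabla f(\bar x)\|,-g_1(\bar x),\dots,-g_m(\bar x)$. Evaluate at the points

$$y_j=\bar x+\theta_jv_j+\theta_j^{3/2}w,\qquad1-p\le j\le1.\tag{5}$$

Set $j=1$ and $h=0\in\mathbb R^n$.

**Step 3. Tests.** Go to Step 5 unless all of the following hold.

- (T1) $\theta_j\le\theta_{j-1}/2$ and, if $j\ge2$, $\delta_{j-1}/2\le\|y_j-y_{j-1}\|\le2\delta_{j-1}$.
- (T2) $y_j\in E$ and $\operatorname{Id}(y_j,\theta_j^{1/2})=(A,B)$.
- (T3) $\min_{l\in A_0}h^T\nabla g_l(y_j)\le\theta_j^{1/2}\|h\|$.
- (T4) $\theta_j>\zeta^2$ or $f(y_j)<f(x^k)$.

Add to $h$ a gradient that attains the minimum in (T3). If $\theta_j\le\zeta^2$, accept $y_j$.

**Step 4. Secant step.** Put $N=N(y_j)$, $P=P(y_j)$ and $Z=PV$. If a linear system below is singular, go to Step 5.

(a) Let $S$ and $Y_l$, $l\in A_0$, have the $p$ columns

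$$\frac{y_i-y_j}{\theta_i}\quad\text{and}\quad\frac{\nabla g_l(y_i)-\nabla g_l(y_j)}{\theta_i},\qquad i=j-p,\dots,j-1,$$

respectively. With $\Pi=SS^+$, set

$$H_l=Y_lS^++(Y_lS^+)^T(I-\Pi),\qquad W_l=H_l-\sum_{i\in B}\big(N^+\nabla g_l(y_j)\big)_iH_i.\tag{6}$$

(b) Set $d^0=-(N^+)^Tc(y_j)$ and $d=d^0+Zu$, where $u\in\mathbb R^p$ solves the normal equations of

$$\min_u\sum_{l\in A_0}\big\|Z^T\big(\nabla g_l(y_j)+W_l(d^0+Zu)\big)\big\|^2.\tag{7}$$

(c) Set $\hat d=-\frac12(N^+)^T(d^TH_id)_{i\in B}$ and

$$y_{j+1}=y_j+d+\hat d+\theta_{j+1}Pv_{j+1}+\theta_{j+1}^{3/2}w.\tag{8}$$

Evaluate at $y_{j+1}$, increase $j$ by one, and go to Step 3.

**Step 5. Update.** Abandon the run, halve $\mu$, and go to Step 1.

**Remark 2.2.** The point $y_j+d+\hat d$ estimates the solution. The last two terms of (8) deliberately move away from it. The first keeps the secants independent, and the second secures strict feasibility.

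The second term tilts the secants out of the tangent space by about $\theta^{1/2}$. The transposed term in (6) uses the symmetry of the true Hessians, so that this tilt affects the step only through its square. This is why $p$ secants suffice. Test (T3) rejects runs that approach nonstationary points, without computing multipliers.

## 3. Implementation of the algorithm

From now on we assume the following.

**(A1)** $x^0\in E$, and the set $\{x\in D\mid f(x)\le f(x^0)\}$ is compact.

**Lemma 3.1.** *Step 1 is finite, and there is $\bar\lambda\ge0$ with*

$$\|\nabla_xL(\bar x,\bar\lambda)\|\le\mu,\qquad-\bar\lambda_ig_i(\bar x)\le\mu\quad(i=1,\dots,m).\tag{9}$$

*Proof.* Since $x^k\in E$ and $\nabla f(x^k)\ne0$, the halving of $t$ ends. Accepted points decrease $f$, so $\Omega$ lies in the compact set of (A1). Each term of $\psi$ is bounded below on $\Omega$, and $\psi\to+\infty$ at the boundary of $\Omega$. Hence the level sets of $\psi$ are compact subsets of the open set $\Omega$.

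Near such a set $\nabla\psi$ is uniformly continuous. While $\|\nabla\psi\|>\mu$, the Armijo steps are therefore bounded away from zero, and each lowers $\psi$ by a fixed amount. So the descent ends.

Put $\beta=1+\mu/(f(x^k)-f(\bar x))$ and $\bar\lambda_i=-\mu/(\beta g_i(\bar x))$. Then $\nabla_xL(\bar x,\bar\lambda)=\nabla\psi(\bar x)/\beta$, and (9) follows from $\beta\ge1$. □

**Lemma 3.2.** *Every $y_j$ that passes Step 3 satisfies $\|y_j-\bar x\|\le3\mu^{1/8}$. If a run is infinite, its points converge to some $\hat x\in D$, and for all large $j$,*

$$\delta_j/4\le\|y_j-\hat x\|\le4\delta_j\le4\theta_j.\tag{10}$$

*Proof.* The bound on $w$ and (T1) give $\delta_j\le\theta_j$ and $\|y_1-\bar x\|\le2\theta_1\le\theta_0$. They also give $\|y_j-y_1\|\le2\sum_{i\ge1}\theta_i\le2\theta_0$. This proves the first claim.

In an infinite run $\delta_{i+1}\le\delta_i/2$, so the points converge and $\|y_j-\hat x\|\le4\delta_j$. Moreover, $\|y_j-\hat x\|\ge\delta_j/2-4\delta_{j+1}$, and $\delta_{j+1}/\delta_j\to0$ by (4). □

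In an infinite run $\theta_j\to0$ and $\zeta>0$, so all but finitely many of its points are accepted. Thus the algorithm either stops at a KKT point or generates an infinite sequence $\{x^k\}\subset E$ with $f(x^{k+1})<f(x^k)$. We consider the second case.

## 4. Global convergence

Only (A1) is needed in this section.

**Lemma 4.1.** *The limit $\hat x$ of an infinite run is a Fritz John point.*

*Proof.* By (T2), all constraints in $A$ are active at $\hat x$. Let $R$ bound the gradient norms along the run, and let $h_j$ be the value of $h$ when $y_j$ is tested. Then $\|h_j\|\le Rj$, and (T3) gives

$$\|h_{j+1}\|^2\le\|h_j\|^2+2Rj\theta_j^{1/2}+R^2.$$

Since $j\theta_j^{1/2}$ is bounded, $\|h_j\|^2=O(j)$, and so $h_{j+1}/j\to0$.

The vector $h_{j+1}/j$ is an average of gradients $\nabla g_l(y_i)$ with $l\in A_0$, one for each $i\le j$. As $y_i\to\hat x$, its distance to the convex hull of $\{\nabla g_l(\hat x)\mid l\in A_0\}$ tends to zero. So this hull contains $0$. □

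**Theorem 4.2.** *Under (A1), every accumulation point $x^*$ of $\{x^k\}$ is a Fritz John point. It is a KKT point if MFCQ holds there.*

*Proof.* If some run is infinite, Lemma 4.1 applies. Otherwise Step 1 is executed infinitely often and $\mu\to0$. By Lemma 3.2, $x^*$ is then the limit of a subsequence of the points $\bar x$. Divide (9) by $1+\|\bar\lambda\|_1$ and pass to the limit along a further subsequence. □

## 5. Superlinear convergence

Let $x^*$ be an accumulation point of $\{x^k\}$, and put $f^*=f(x^*)$. We add three assumptions.

**(A2)** $f$ and $G$ have Lipschitz continuous second derivatives near $x^*$.

**(A3)** MFCQ holds at $x^*$.

**(A4)** For some $\kappa>0$, $f(x)\ge f^*+\kappa\|x-x^*\|^2$ for all $x\in D$ near $x^*$.

Linear independence, strict complementarity and second-order sufficiency, as assumed in [26], imply (A3) and (A4). By Theorem 4.2, $x^*$ is a KKT point.

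The first lemma is a quantitative form of Anitescu's theorem [1] that $x^*$ is an isolated stationary point.

**Lemma 5.1.** *If $\bar x\to x^*$ and $\mu\to0$ along a subsequence, then $\|\bar x-x^*\|=O(\mu^{1/2})$ along it.*

*Proof.* Put $e=\bar x-x^*$, and suppose that $\mu=o(\|e\|^2)$ on a further subsequence. By (9) and MFCQ the vectors $\bar\lambda$ are bounded, so we may assume $\bar\lambda\to\lambda^*$, a KKT multiplier. Let $H=\nabla^2_{xx}L(x^*,\lambda^*)$.

Expanding $L(\cdot,\bar\lambda)$ at $\bar x$ and using (9), we get

$$f^*\ge L(x^*,\bar\lambda)=f(\bar x)+\tfrac12e^THe+o(\|e\|^2).$$

Eventually $\lambda^*\le2\bar\lambda$, so $(\lambda^*)^TG(\bar x)=O(\mu)$. Expanding $L(\cdot,\lambda^*)$ at $x^*$ then gives

$$f(\bar x)=f^*+\tfrac12e^THe+o(\|e\|^2).$$

Eliminating $e^THe$ yields $f(\bar x)-f^*\le o(\|e\|^2)$, contrary to (A4). □

Write $(A,B)=\operatorname{Id}(x^*,0)$ until the end of Lemma 5.5. Then $A$ is the active set, and $n-|B|$ is the number $p$ in (3).

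**Lemma 5.2.**

1. *There are $K,\bar\delta>0$ such that $\operatorname{Id}(x,\delta)=(A,B)$ whenever $x\in D$ and $K\|x-x^*\|\le\delta\le\bar\delta$.*
2. *With this $A$, the number of replacements in Step 2(b) and the final $\|w\|$ are bounded uniformly for $\bar x$ near $x^*$.*

*Proof.* (1) The computation of $\operatorname{Id}(x^*,0)$ compares finitely many slacks and distances with the threshold. Each is a Lipschitz function of $x$ near $x^*$, since the gradients already chosen are independent. Those that vanish at $x^*$ are at most $\delta$ at $x$, and the others exceed $\bar\delta$. So all comparisons have the same outcomes.

(2) By MFCQ there are a unit vector $a$ and $\gamma,R>0$ with $\nabla g_i(\bar x)^Ta\le-\gamma$ and $\|\nabla g_i(\bar x)\|\le R$ for $i\in A$ and $\bar x$ near $x^*$. A replacement raises $a^Tw$ by at least $\gamma$, and raises $\|w\|^2$ by at most $2+R^2$. After $t$ replacements, $t\gamma\le\|w\|\le\sqrt{t(2+R^2)}$. This bounds both $t$ and $\|w\|$. □

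Let $N_*=N(x^*)$, $P_*=P(x^*)$ and $T=\ker N_*^T$. Because $x^*$ is a KKT point, for each $l\in A_0$ there is $\pi_l$ with $\nabla g_l(x^*)=N_*\pi_l$. Define

$$\ell_l=g_l-\pi_l^Tc,\qquad H_l^*=\nabla^2g_l(x^*),\qquad W_l^*=\nabla^2\ell_l(x^*).$$

Then $\nabla\ell_l(x^*)=0$.

**Lemma 5.3.** *If $v\in T$ and $P_*W_l^*v=0$ for all $l\in A_0$, then $v=0$.*

*Proof.* Suppose $\|v\|=1$. The implicit function theorem gives a curve $x(t)=x^*+tv+o(t)$ with $c(x(t))=0$. For $l\in A_0$,

$$g_l(x(t))-g_l(x^*)=\ell_l(x(t))-\ell_l(x^*)=\tfrac12t^2v^TW_l^*v+o(t^2)=o(t^2).$$

Let $a$ be an MFCQ direction, and fix $\varepsilon>0$. For small $t$, the point $x(t)+\varepsilon t^2a$ is feasible, with objective value $f^*+\varepsilon t^2\nabla f(x^*)^Ta+o(t^2)$. So (A4) gives $\kappa\le\varepsilon\nabla f(x^*)^Ta$, which fails for small $\varepsilon$. □

For the next two lemmas, fix $C_0$ and consider a run with $\|\bar x-x^*\|\le C_0\mu^{1/2}$ and $\mu$ small. By Lemma 5.2, Step 2 finds $(A,B)$ and a bounded $w$. The constants in $O(\cdot)$ do not depend on $j$, $\bar x$ or $\mu$. The symbol $o(1)$ refers to $\mu\to0$, uniformly in $j$ and $\bar x$.

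**Lemma 5.4.** *For small $\mu$, with the tests ignored, (5)–(8) define all $y_j$, $j\ge1-p$, and*

$$y_j-x^*=\theta_j\big(v_j+o(1)\big),\qquad c(y_j)=\theta_j^{3/2}\big(N_*^Tw+o(1)\big).\tag{11}$$

*Proof.* By (4), $\theta_{j+1}/\theta_j=o(1)$ for $j\ge0$. For $j\le1$ we have $\theta_j^{3/2}\ge\mu^{3/8}$, so $\bar x-x^*=o(\theta_j^{3/2})$. For these $j$, (11) follows from (5), $N(\bar x)^Tv_j=0$ and Taylor's formula.

Now let $j\ge1$. Assume that (11) holds up to $j$ with both $o(1)$ terms of norm at most $1/(4\sqrt n)$. We derive (11) for $j+1$ from this alone, which closes the induction for small $\mu$.

Write $\theta=\theta_j$, $\eta=\theta_{j-p}$ and $e=y_j-x^*$. Since $\theta_{i+1}\ge\theta_i^\tau$ for all $i$, we have $\theta\ge\eta^{\tau^p}$. By (2),

$$\theta\le\eta\le\theta^{\tau-1}.\tag{12}$$

*The secant matrices.* For $i\le j$ we have $N_*^T(y_i-x^*)=c(y_i)+O(\theta_i^2)$. Hence

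$$(I-P_*)(y_i-x^*)=O(\theta_i^{3/2}).\tag{13}$$

The matrix $S$ is within $1/4+o(1)$ in norm of a column permutation of $V$. So it has rank $p$, and $\|S^+\|\le2$.

By (13), $(I-P_*)S=O(\eta^{1/2})$. The orthogonal projectors $\Pi$ and $P_*$ have equal rank, so

$$\|\Pi-P_*\|=\|(I-P_*)\Pi\|=O(\eta^{1/2}).$$

Also $P-P_*=O(\theta)$ and $PZ=Z$. Together with (13), this gives

$$(I-\Pi)Z=O(\eta^{1/2}),\qquad(I-\Pi)e=O(\theta\eta^{1/2}).\tag{14}$$

By (A2), $Y_l=H_l^*S+O(\eta)$, and thus $Y_lS^+=H_l^*\Pi+O(\eta)$. Insert this in (6), using the symmetry of $H_l^*$ and $N^+\nabla g_l(y_j)=\pi_l+O(\theta)$. We obtain

$$\begin{aligned}H_l&=H_l^*-(I-\Pi)H_l^*(I-\Pi)+O(\eta),\\W_l&=W_l^*-(I-\Pi)W_l^*(I-\Pi)+O(\eta).\end{aligned}\tag{15}$$

*The direction $d$.* Since $Z^TN=0$, (14) and (15) give

$$Z^T\nabla g_l(y_j)=Z^T\nabla\ell_l(y_j)=Z^TW_l^*e+O(\theta^2)=Z^TW_le+O(\theta\eta).\tag{16}$$

They also give $Z^TW_lZ=Z^TW_l^*Z+O(\eta)$.

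The projectors $P$, $P(\bar x)$ and $P_*$ differ by $o(1)$. So $Z$ spans the range of $P$, and is within $o(1)$ of an orthonormal basis matrix of $T$. By Lemma 5.3, the stacked matrix $(Z^TW_lZ)_{l\in A_0}$ has its least singular value bounded away from zero. Thus (7) has a unique solution $u$.

Choose $u^*$ with $Zu^*=-Pe$. Since $c(y_j)=N^Te+O(\theta^2)$, we have $d^0+Zu^*=-e+O(\theta^2)$. By (16), the residual vector of (7) at $u^*$ is $O(\theta\eta)$. Therefore $u-u^*=O(\theta\eta)$, and

$$d=-e+O(\theta\eta),\qquad(I-\Pi)d=O(\theta\eta^{1/2}).\tag{17}$$

If $p=0$, then $d=d^0$, and (17) follows directly.

*The correction.* Let $z=y_j+d+\hat d$. As $\hat d=O(\theta^2)$, we have $z-x^*=O(\theta\eta)$. Next, $c(y_j)+N^Td=0$. So Taylor's formula at $y_j$, together with (15) and (17), gives for $i\in B$

$$g_i(z)=\tfrac12d^T(H_i^*-H_i)d+O(\theta^3)=O(\theta^2\eta).\tag{18}$$

*The new point.* Put $\theta_+=\theta_{j+1}$ and $\omega=1-\ln\theta$, so that $1/\omega=o(1)$. By (12), $\theta\eta\le\theta_+/\omega$. Hence $z-x^*=o(\theta_+)$. Since $Pv_{j+1}=v_{j+1}+o(1)$, (8) gives the first relation in (11).

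On the segment from $z$ to $y_{j+1}$, the matrix $N(\cdot)$ is within $O(\theta)$ of both $N$ and $N_*$. Using $N^TP=0$ and (18), we find

$$c(y_{j+1})=\theta_+^{3/2}N_*^Tw+O(\theta\theta_+).$$

Finally, $\tau\le2$ implies $\theta_+\ge\omega\theta^2$, and so $\theta\theta_+\le\omega^{-1/2}\theta_+^{3/2}$. This gives the second relation. □

**Lemma 5.5.** *For small $\mu$, the run is never abandoned.*

*Proof.* Lemma 5.4 excludes singular systems, so it remains to check the tests.

(T1) We have $\|y_j-x^*\|=\delta_j(1+o(1))$. For $p\ge1$ this is the first relation in (11). For $p=0$ it follows from the second, because $N_*$ is invertible and $\|w\|$ is bounded away from zero by Step 2(b). Since $\theta_{j+1}/\theta_j=o(1)$ for $j\ge0$, (T1) holds.

(T2) For $l\in A_0$, the identity $g_l=\pi_l^Tc+\ell_l$ and (11) give

$$g_l(y_j)-g_l(x^*)=\theta_j^{3/2}\big(\nabla g_l(x^*)^Tw+o(1)\big).\tag{19}$$

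For $l\in A$ we have $\nabla g_l(x^*)^Tw\le-1+o(1)$, so $g_l(y_j)<0$. The other constraints are negative near $x^*$. Lemma 5.2(1) gives the rest of (T2).

(T3) As $x^*$ is a KKT point, $\min_{l\in A_0}h^T\nabla g_l(x^*)\le0$ for every $h$. At $y_j$ this minimum is therefore at most $O(\theta_j)\|h\|$, which implies (T3).

(T4) We have $\zeta=O(\|\bar x-x^*\|)$. This follows from an active constraint if $A\ne\emptyset$, and from $\nabla f(x^*)=0$ otherwise. At the first $j\ge1$ with $\theta_j\le\zeta^2$, (19) and (A4) give

$$f(y_j)-f^*=O(\theta_j^{3/2})=o(\zeta^2)<f(\bar x)-f^*.$$

For later indices we need $f(y_{j+1})<f(y_j)$. There are two cases.

- If $\nabla f(x^*)\ne0$, fix a KKT multiplier $\lambda^*\ne0$. Then $\nabla f(x^*)^Tw\ge\|\lambda^*\|_1/2$. By (19), $f(y_j)-f^*$ lies between two positive multiples of $\theta_j^{3/2}$.
- If $\nabla f(x^*)=0$, then (A2) and (A4) place $f(y_j)-f^*$ between two positive multiples of $\delta_j^2$.

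In both cases the decrease follows from $\theta_{j+1}/\theta_j=o(1)$. □

**Theorem 5.6.** *Let (A1) hold, let $\{x^k\}$ be an infinite sequence generated by Algorithm 2.1, and let an accumulation point $x^*$ satisfy (A2)–(A4). Define $p$ by (3). Then $x^*$ is a KKT point and $x^k\to x^*$. From some index on, each iteration consists of Steps 3 and 4 and uses exactly one evaluation. Moreover,*

$$\lim_{k\to\infty}\frac{\ln\|x^{k+1}-x^*\|}{\ln\|x^k-x^*\|}=\tau_p,$$

*and for some $\gamma>0$ we have $\|x^k-x^*\|\le\exp(-\gamma\tau_p^k)$ for all large $k$.*

*Proof.* Suppose every run is abandoned. As in Theorem 4.2, $\bar x\to x^*$ and $\mu\to0$ along a subsequence. Lemma 5.1 supplies $C_0$, and Lemma 5.5 gives a contradiction.

So some run is infinite. Its tail is the tail of $\{x^k\}$, and its limit is $x^*$.

This run need not be one of those covered by Lemma 5.5, so we argue from its tests. By (10), $\|y_j-x^*\|\le4\theta_j$ for large $j$. Test (T2) and Lemma 5.2(1) then show that its index sets equal $\operatorname{Id}(x^*,0)$. Thus it uses the value of $p$ in (3).

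Put $b_j=-\ln\theta_j\to\infty$. By (4),

$$\frac{b_{j+1}}{\tau_pb_j}=1-\frac{\ln(1+b_j)}{\tau_pb_j}.$$

Hence $b_{j+1}/b_j\to\tau_p$, so $b_j$ grows geometrically and the last fractions are summable. It follows that $b_j/\tau_p^j$ has a positive limit.

By (10), $-\ln\|y_j-x^*\|$ equals $b_j+O(1)$ if $p\ge1$, and $\frac32b_j+O(1)$ if $p=0$. Both rate statements follow. □

**Remark 5.7.** Suppose the active gradients are independent. Set $\lambda^k=-N(x^k)^+\nabla f(x^k)$ on $B$, and zero elsewhere. Then $\lambda^k-\lambda^*=O(\|x^k-x^*\|)$, so the pairs $(x^k,\lambda^k)$ also have Q-order $\tau_p$.

## 6. A limit on the order

A *deterministic first-order method* chooses each point of evaluation as a function of the results of the earlier evaluations. Its memory and arithmetic are unrestricted. If it stops, we regard it as repeating its output.

Limits on the order are known for scalar root-finding [5] and for multivariate secant iterations [12]. A doubly logarithmic bound for second-order methods appears in [3]. Like [3], we use the classical device of a resisting oracle.

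**Theorem 6.1.** *Let $1\le p\le n$ and $q=\max\{p-1,1\}$. There is $K>0$ such that, for every deterministic first-order method, some instance of (NLP) has the following properties.*

1. *The constraints are affine, and $f$ is strongly convex with a Lipschitz Hessian.*
2. *Exactly $n-p$ constraints are active at the solution $x^*$, with independent gradients and positive multipliers.*
3. *For every $k\ge1$, the $k$th point of evaluation is at distance at least $\exp(-K\tau_q^k)$ from $x^*$.*

*Proof.* Write $x=(u,s)\in\mathbb R^p\times\mathbb R^{n-p}$. Take

$$f(x)=F(u)+\sum_i\big(s_i+\tfrac12s_i^2\big),\qquad g_i(x)=-s_i.$$

If $p=n$, take the single constraint $g_1\equiv-1$. It suffices to construct $F$. Let $u_1,u_2,\dots$ be the $u$-parts of the points of evaluation. Let $M_k$ be the affine hull of the $u_i$ with $\max\{1,k-q+1\}\le i\le k$.

For a small $\varepsilon\in(0,1/5]$, fixed below, define

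$$a_k=1\quad(k\le1),\qquad a_{k+1}=\varepsilon2^{-k}a_ka_{k-q}\quad(k\ge1).\tag{20}$$

We construct smooth functions $F_k$, with minimizers $z_k$, such that

$$\|\nabla^2F_k-I\|\le\tfrac14,\qquad\operatorname{dist}(z_k,M_k)\ge a_k,\qquad\|z_k-z_{k-1}\|\le2a_k\ \ (k\ge2).\tag{21}$$

The $k$th evaluation is answered from $F_k$. The functions $F_{k+1}$ and $F_k$ will have equal values and gradients at $u_1,\dots,u_k$.

Start with $F_1(u)=\frac12\|u-z_1\|^2$, where $\|z_1-u_1\|=1$. Suppose $F_1,\dots,F_k$ are given; they determine $u_{k+1}$. Since $a_{i+1}\le a_i/5$ for $i\ge1$, (21) implies

$$\|u_i-z_k\|\ge a_i-2\sum_{l>i}a_l\ge a_i/2\qquad(1\le i\le k).\tag{22}$$

Put $r=a_{k-q}/2$. By (22), no $u_i$ with $i\le k-q$ lies in the open ball of radius $r$ about $z_k$.

Choose a unit vector $\xi$ such that $\xi^Tu$ is constant on $M_k$ and constant on $M_{k+1}$. For $p\ge2$ this is possible because both sets lie in the affine hull of at most $p$ points. For $p=1$ both sets are single points.

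*A perturbation invisible to the earlier evaluations.* Fix a smooth function $\chi$ equal to $1$ near the origin and to $0$ outside the open unit ball. Let $b$ be the projection of $z_k$ onto $M_k$. Put $\beta=\|z_k-b\|\ge a_k$ and $\nu=(z_k-b)/\beta$. Define $\phi(u)=\chi((u-z_k)/r)\,Q(u)$, where

$$Q(u)=\begin{cases}\xi^T(u-z_k),&\beta>r,\\[2pt]\beta^{-1}\Big[\nu^T(u-b)\,\xi^T(u-b)-\tfrac12(\xi^T\nu)\big(\nu^T(u-b)\big)^2\Big],&\beta\le r.\end{cases}$$

In both cases $\nabla\phi(z_k)=\xi$. In the first case $M_k$ misses the ball. In the second, $Q$ and $\nabla Q$ vanish on $M_k$. So $\phi$ and $\nabla\phi$ vanish at $u_1,\dots,u_k$.

We have $a_k\le2r$, and in the second case $\|u-b\|\le2r$ on the ball. The product rule therefore gives

$$\|\nabla^2\phi\|\le C/a_k,\qquad\|\nabla^3\phi\|\le C/(a_kr),\tag{23}$$

where $C$ depends only on $\chi$ and $p$.

*Moving the minimizer.* Let $\gamma=\frac32a_{k+1}$ and $F^\pm=F_k\pm\gamma\phi$. By (20) and (23), the second and third derivatives of $\gamma\phi$ have norm at most $3C\varepsilon2^{-k}$. Fix $\varepsilon$ so that $3C\varepsilon\le1/4$. Summing over the perturbations gives $\|\nabla^2F^\pm-I\|\le1/4$ and $\|\nabla^3F^\pm\|\le1/4$.

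Let $z^\pm$ minimize $F^\pm$. Since $\nabla F^\pm(z_k)=\pm\gamma\xi$, we have $\bar H^\pm(z^\pm-z_k)=\mp\gamma\xi$ for averaged Hessians with $\|\bar H^\pm-I\|\le1/4$. Hence

$$\|z^\pm-z_k\|\le\tfrac43\gamma=2a_{k+1},\qquad\|z^\pm-z_k\pm\gamma\xi\|\le\tfrac13\gamma.$$

It follows that $\xi^T(z^--z^+)\ge2a_{k+1}$. As $\xi^Tu$ is constant on $M_{k+1}$, one of $z^\pm$ is at distance at least $a_{k+1}$ from $M_{k+1}$. Take the corresponding function as $F_{k+1}$. This proves (21).

*The limit.* The perturbations are supported in balls of radius at most $1/2$, and their Hessian norms are summable. So $F_k-F_1$ converges uniformly with its first two derivatives. The limit $F$ of the $F_k$ is strongly convex, has a Lipschitz Hessian, and is minimized at $z=\lim z_k$.

The function $F$ reproduces every answer given, so on $F$ the method generates the same $u_k$. By (22), $\|u_k-z\|\ge a_k/2$.

Finally, set $t_k=\ln(1/a_k)+k+q+1+\ln(1/\varepsilon)$. From (20), $t_{k+1}\le t_k+t_{k-q}$ for $k\ge1$. Since $\tau_q^{k+1}=\tau_q^k+\tau_q^{k-q}$, induction gives $t_k\le K\tau_q^k$ for a constant $K$ depending only on $p$. For $k\ge1$ we have $a_k/2\ge e^{-t_k}$, which completes the proof. □

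**Corollary 6.2.** *Under the assumptions of Theorem 5.6, Algorithm 2.1 reaches error $\epsilon$ within*

$$\frac{\ln\ln(1/\epsilon)}{\ln\tau_p}+O(1)$$

*evaluations as $\epsilon\to0$, where the $O(1)$ term depends on the instance. Among deterministic first-order methods on this class, the leading coefficient is optimal for $p=1$. For $p\ge2$ it is within a factor $p/(p-1)$ of optimal.*

*Proof.* The count follows from Theorem 5.6. By Theorem 6.1, every method needs $\ln\ln(1/\epsilon)/\ln\tau_q-O(1)$ evaluations on some instance of the class. For $p\ge2$,

$$\tau_{p-1}^{p-1}=\frac1{\tau_{p-1}-1}<\frac1{\tau_p-1}=\tau_p^p,$$

so $\ln\tau_{p-1}/\ln\tau_p<p/(p-1)$. □

**Remark 6.3.** Replace the recursion in (20) by $a_{k+1}=\varepsilon2^{-k}a_k$. The construction is unchanged, except that the bound on third derivatives is lost. It yields a strongly convex $C^2$ instance on which the errors are at least $\exp(-Kk^2)$ for some $K$. Thus, for $p\ge1$, no deterministic first-order method can guarantee an order above one if the Hessians are merely continuous.

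## 7. Conclusions

Under MFCQ, quadratic growth and Lipschitz Hessians, a QP-free feasible descent method can attain Q-order $\tau_p$, eventually with one first-order evaluation per iteration. This replaces the conditional superlinear convergence of [26] by an explicit order that depends only on the degrees of freedom at the solution.

The order is optimal for $p=1$. For $p\ge2$ we have not determined the exact optimum, which lies between $\tau_p$ and $\tau_{p-1}$. No optimality is claimed for $p=0$ or against randomized methods. The results are asymptotic and assume exact arithmetic, and no numerical tests were carried out.

## References

[1] M. Anitescu, Degenerate nonlinear programming with a quadratic growth condition, SIAM J. Optim. 10 (2000).

[2] M. Anitescu, A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming, SIAM J. Optim. 12 (2002).

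[3] Y. Arjevani, O. Shamir, R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, Math. Program. 178 (2019).

[4] R.P. Brent, Some efficient algorithms for solving systems of nonlinear equations, SIAM J. Numer. Anal. 10 (1973).

[5] R.P. Brent, S. Winograd, P. Wolfe, Optimal iterative processes for root-finding, Numer. Math. 20 (1973).

[6] T.F. Coleman, A.R. Conn, Nonlinear programming via an exact penalty function: asymptotic analysis, Math. Program. 24 (1982).

[7] F. Facchinei, A. Fischer, C. Kanzow, On the accurate identification of active constraints, SIAM J. Optim. 9 (1998).

[8] F. Facchinei, C. Lazzari, Local feasible QP-free algorithms for the constrained minimization of SC¹ functions, J. Optim. Theory Appl. 119 (2003).

[9] A.V. Fiacco, G.P. McCormick, Nonlinear Programming: Sequential Unconstrained Minimization Techniques, Wiley, 1968.

[10] W.B. Gragg, G.W. Stewart, A stable variant of the secant method for solving nonlinear equations, SIAM J. Numer. Anal. 13 (1976).

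[11] A.F. Izmailov, M.V. Solodov, Newton-type methods for optimization problems without constraint qualifications, SIAM J. Optim. 15 (2004).

[12] J. Jankowska, Theory of multivariate secant methods, SIAM J. Numer. Anal. 16 (1979).

[13] A. Leykin, J. Verschelde, A. Zhao, Newton's method with deflation for isolated singularities of polynomial systems, Theoret. Comput. Sci. 359 (2006).

[14] J. Nocedal, M.L. Overton, Projected Hessian updating algorithms for nonlinearly constrained optimization, SIAM J. Numer. Anal. 22 (1985).

[15] A.B.J. Novikoff, On convergence proofs on perceptrons, Proc. Sympos. Math. Theory of Automata, 1962.

[16] J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, 1970.

[17] E.R. Panier, A.L. Tits, J.N. Herskovits, A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization, SIAM J. Control Optim. 26 (1988).

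[18] E. Polak, A globally converging secant method with applications to boundary value problems, SIAM J. Numer. Anal. 11 (1974).

[19] E. Polak, D.Q. Mayne, A robust secant method for optimization problems with inequality constraints, J. Optim. Theory Appl. 33 (1981).

[20] H. Qi, L. Qi, A new QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization, SIAM J. Optim. 11 (2000).

[21] A. Rodomanov, Yu. Nesterov, Rates of superlinear convergence for classical quasi-Newton methods, Math. Program. 194 (2022).

[22] R.B. Schnabel, Quasi-Newton methods using multiple secant equations, Technical Report CU-CS-247-83, University of Colorado, 1983.

[23] C. Tang, H. He, W. Huang, J. Jian, R. Li, A globally and superlinearly convergent QO-free method for nonlinear optimization on Riemannian manifolds, arXiv:2608.09755, 2026.

[24] S.J. Wright, An algorithm for degenerate nonlinear programming with rapid local convergence, SIAM J. Optim. 15 (2005).

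[25] Y.-F. Yang, D.-H. Li, L. Qi, A feasible sequential linear equation method for inequality constrained optimization, SIAM J. Optim. 13 (2003).

[26] H. Zhang, G. Li, H. Zhao, A kind of QP-free feasible method, J. Comput. Appl. Math. 224 (2009).
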